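# Complementarity Degree of Cones of Multivariate Polynomials and Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complementary pairs of a proper cone $\mathcal K\subset\mathbb R^N$ and its dual form an $N$-dimensional manifold $C(\mathcal K)$. For symmetric cones this manifold satisfies $N$ bilinear equations with generically independent gradients, while for positive polynomials bilinear equations are known to be too few. In this paper we ask whether equations of moderately higher degree can take their place. We define the *complementarity degree* of $\mathcal K$ as the least degree of $N$ polynomials that vanish on $C(\mathcal K)$ and have independent gradients on a dense subset of it. We show that for nonnegative polynomials in a fixed number $m\ge2$ of variables it is $2^{\Theta(N)}$. The same holds for nonnegative $C^2$ cubic splines with arbitrary knots. For sums of squares in a fixed number $m\geq 2$ of variables it lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. The proofs also show that, for fixed $m\geq2$, the algebraic boundaries of the moment cone and of the cone of sums of squares have degree at least exponential in $N$.

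**Keywords.** Optimality conditions, complementary slackness, positive polynomials, sums of squares, splines, algebraic boundary

## Introduction

This paper is about the degree of the equations needed to express complementary slackness. Our main result is that for nonnegative polynomials in a fixed number $m\ge 2$ of variables, polynomial complementarity equations with a Jacobian of generically full rank must have degree *exponential* in the dimension of the cone, and that exponential degree suffices.

In linear, second order cone and semidefinite programming, the condition $\langle\mathbf x,\mathbf s\rangle=0$ is replaced by $N$ bilinear equations. Together with the feasibility constraints they form a square system to which Newton's method can be applied. Noyan, Papp, Rudolf and Alizadeh [11] looked for such a system for univariate positive polynomials, and found only four independent bilinear equations over the real line. They called the number of these equations the bilinearity rank. Gowda and Tao [8] identified it with the dimension of the automorphism group of the cone, and Orlitzky [12] found the sharp upper bound on it.

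These results leave open whether the obstacle is bilinearity itself. Equations of degree three, or of degree polynomial in $N$, might work for every cone of practical interest. We show that they fail for three families: multivariate positive polynomials, multivariate sums of squares, and the nonnegative cubic splines of [1], which motivated [11].

For example, the nonnegative bivariate polynomials of degree 20 form a cone of dimension 231. Any 231 complementarity equations for it of degree below $2.9\cdot10^8$ have dependent gradients on a nonempty open set of complementary pairs.

The bounds concern polynomial equations in $\mathbf x$ and $\mathbf s$ that hold for all complementary pairs. They do not apply to formulations with auxiliary variables, or to barrier methods such as [13].

Our method relates the degree of the equations to the degrees of the algebraic boundaries of faces. The algebraic boundary of the cone of positive polynomials is the discriminant [10], whose degree is only linear in $N$ for fixed $m$. The boundaries of the two smallest cones of sums of squares that differ from the positive cones were determined in [4]. To our knowledge, the exponential bounds obtained here for the moment cone and for sums of squares are new.

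The closest antecedent of our main construction is a theorem of Baldi, Blekherman and Sinn [2]. On a smooth totally real curve of genus $g$, and in sufficiently large degree, the extreme nonnegative forms with only real zeros fall into $2^g$ classes. This suggested our exponent. We need a prescribed degree, however, and we work with an arrangement of lines instead. Boundary degrees have also been used to bound the size of semidefinite lifts [7].

The paper is organized as follows. Section 1 defines the complementarity degree, and Section 2 gives a template for bounding it from below. Section 3 recalls the cones of polynomials. Section 4 contains the main results, and Section 5 treats sums of squares and splines.

### Notation

We write $V_e$ for the space of real polynomials of degree at most $e$ in $m$ variables, and identify it with the space of forms of degree $e$ in $m+1$ variables. Linear functionals are identified with vectors by fixing a basis. The convex conical hull of $S$ is $\operatorname{cone}(S)$, and its boundary is $\partial S$. For a matrix $Z$, the spectral norm is $\|Z\|$, and $|Z|$ is the matrix of the absolute values of its entries.

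## 1 The Complementarity Degree

Let $\mathcal K\subset\mathbb R^N$ be a proper cone, that is, a closed, pointed, convex cone with nonempty interior. Let $\mathcal K^*$ be its dual, and let $\Pi$ be the Euclidean projection onto $\mathcal K^*$.

**Definition 1** *The* complementarity set *of $\mathcal K$ is*
$$C(\mathcal K)=\{(\mathbf x,\mathbf s)\in\mathcal K\times\mathcal K^*\mid\langle\mathbf x,\mathbf s\rangle=0\}.$$
*A* complementarity relation *is a polynomial $f(\mathbf x,\mathbf s)$ that vanishes on $C(\mathcal K)$.*

**Theorem 2 (Güler; see [11, Appendix])** *The map $\mathbf a\mapsto(\Pi(\mathbf a)-\mathbf a,\Pi(\mathbf a))$ is a homeomorphism from $\mathbb R^N$ onto $C(\mathcal K)$, with inverse $(\mathbf x,\mathbf s)\mapsto\mathbf s-\mathbf x$.*

By invariance of domain, a continuous injection from an open subset of $\mathbb R^N$ into $C(\mathcal K)$ therefore has an open image.

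Given relations $f_1,\dots,f_N$, the complementary optimal solutions of a primal-dual pair of linear problems over $\mathcal K$ satisfy the square system
$$A\mathbf x=\mathbf b,\qquad A^\top\mathbf y+\mathbf s=\mathbf c,\qquad f_i(\mathbf x,\mathbf s)=0\quad(i=1,\dots,N).\tag{1}$$
Its Jacobian can be nonsingular only where the gradients of the $f_i$ are independent. This motivates the following definition.

**Definition 3** *A pair in $C(\mathcal K)$ is* $D$-regular *if some $N$ complementarity relations of degree at most $D$ have linearly independent gradients at it. The* complementarity degree *$\delta(\mathcal K)$ is the least $D$ for which some $N$ relations of degree at most $D$ have linearly independent gradients on a dense subset of $C(\mathcal K)$. It is $\infty$ if there is no such $D$.*

In particular, $\delta(\mathcal K)>D$ if a nonempty open subset of $C(\mathcal K)$ contains no $D$-regular pair. By Theorem 2, such a subset consists of the solutions of the projection problem for an open set of data $\mathbf a$.

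**Example 1 (Symmetric cones)** The coordinates of the Jordan product $\mathbf x\circ\mathbf s$ are relations. Their gradients are independent when $\mathbf x+\mathbf s$ is an interior point, since multiplication by an interior point is invertible [6]. Such pairs are dense in $C(\mathcal K)$, so $\delta(\mathcal K)=2$. ∎

**Example 2 (Univariate polynomials)** Every relation vanishes on $\mathcal K\times\{0\}$ and on $\{0\}\times\mathcal K^*$, so every relation of degree at most two is bilinear. Hence [11] gives $\delta\ge3$ for the nonnegative univariate polynomials of any even degree at least four. ∎

## 2 An approach for proving that the degree is large

**Definition 4** *Let $A$ be a closed subset of a finite-dimensional real vector space $E$. Its* boundary degree *$b(A)$ is the least degree of a nonzero polynomial on $E$ that vanishes on $\partial A$, or $\infty$ if there is none. A face of a cone is always regarded as a subset of its linear span.*

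**Proposition 5** *Let $\Delta$ be an $N\times N$ minor of the Jacobian of $N$ complementarity relations. For every $\mathbf x\in\mathcal K$, the polynomial $\Delta(\mathbf x,\cdot)$ vanishes on the boundary of the face $\mathcal K^*\cap\mathbf x^\perp$. Consequently, if $(\mathbf x,\mathbf s)$ is $D$-regular, then*
$$b(\mathcal K^*\cap\mathbf x^\perp)\le N(D-1)\quad\text{and}\quad b(\mathcal K\cap\mathbf s^\perp)\le N(D-1).$$

**Proof.** Let $F=\mathcal K^*\cap\mathbf x^\perp$, and suppose that $\Delta(\mathbf x,\mathbf u)\ne0$ for some $\mathbf u\in F$. Near $(\mathbf x,\mathbf u)$, the common zero set $Z$ of the relations is an $N$-dimensional manifold. It contains $C(\mathcal K)$, so by Theorem 2 and invariance of domain the two sets coincide near $(\mathbf x,\mathbf u)$.

The relations vanish on $\{\mathbf x\}\times F$, and hence on $\{\mathbf x\}\times\operatorname{span}F$. Thus every point of $\operatorname{span}F$ near $\mathbf u$ belongs to $F$, which means that $\mathbf u\notin\partial F$.

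At a $D$-regular pair some minor is nonzero, and it has degree at most $N(D-1)$. This proves the first inequality. The second follows by exchanging $\mathcal K$ and $\mathcal K^*$. ∎

For $\mathbf x=0$ this is akin to the fact that a determinant of vector fields tangent to a hypersurface vanishes on that hypersurface [15]. The pairs $(0,\mathbf s)$ with $\mathbf s$ interior form an open subset of $C(\mathcal K)$, and so do the pairs $(\mathbf x,0)$ with $\mathbf x$ interior. Therefore
$$\max\{b(\mathcal K),b(\mathcal K^*)\}\le N(\delta(\mathcal K)-1).\tag{2}$$
Our lower bounds will not rely on these trivial pairs.

We say that closed sets $A_j$ *converge* to a closed set $A$ if

(a) each point of some dense subset of $A$ is a limit of points $\mathbf u_j\in A_j$, and

(b) each point outside $A$ lies outside $A_j$ for all large $j$.

**Lemma 6** *If $A_j$ converges to $A$ and $b(A_j)\le B$ for all $j$, then $b(A)\le B$.*

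**Proof.** Choose polynomials $h_j$ of unit norm and degree at most $B$ that vanish on $\partial A_j$. Passing to a subsequence, assume $h_j\to h\ne0$. For large $j$, an open ball centered at a point of $\partial A$ meets both $A_j$ and its complement, and hence meets $\partial A_j$. So $h$ has a zero in the closure of the ball. The radius is arbitrary, so $h$ vanishes at the center. ∎

**Lemma 7** *If $A\subset E$ is closed and convex with nonempty interior, and $T\colon E'\to E$ is affine, then $b(T^{-1}A)\le b(A)$.*

**Proof.** Let $h\neq0$ vanish on $\partial A$, and choose $\mathbf v\in A$ with $h(\mathbf v)\ne0$. Put $T_\tau=(1-\tau)T+\tau\mathbf v$. The polynomial $h\circ T_\tau$ vanishes on $\partial(T_\tau^{-1}A)$. It is nonzero for $\tau=1$, and hence for all but finitely many $\tau$. As $\tau\downarrow0$, the sets $T_\tau^{-1}A$ converge to $T^{-1}A$: they contain it because $A$ is convex, and (b) holds because $A$ is closed. Now apply Lemma 6. ∎

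These results give the following template.

**Step 1** Select an open set of complementary pairs with large associated faces.

**Step 2** By taking sections and limits, reduce these faces to a simple convex set $A$.

**Step 3** Conclude that none of the pairs is $D$-regular if $N(D-1)<b(A)$.

## 3 Positive Polynomials, Sums of Squares and Moment Cones

Let $N=\dim V_{2d}=\binom{2d+m}{m}$ and $M=\dim V_d$. For $\mathbf y\in\mathbb R^{m+1}$, the *moment vector* $\mathbf c(\mathbf y)$ is the functional that evaluates a form of degree $2d$ at $\mathbf y$. For $\mathbf t\in\mathbb R^m$ we write $\mathbf c(\mathbf t)=\mathbf c(1,\mathbf t)$.

**Definition 8** *The* cone of positive polynomials *$\mathcal P_{m,2d}$ consists of the nonnegative elements of $V_{2d}$. The* cone of sums of squares *is $\Sigma_{m,2d}=\operatorname{cone}\{q^2\mid q\in V_d\}$. The* moment cone *is $\mathcal M_{m,2d}=\operatorname{cone}\{\mathbf c(\mathbf y)\mid\mathbf y\in\mathbb R^{m+1}\}$.*

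**Proposition 9 ([14])** *These cones are proper, and $\mathcal P_{m,2d}^*=\mathcal M_{m,2d}$. Moreover, $\mathbf s\in\Sigma_{m,2d}^*$ if and only if the $M\times M$ matrix $H(\mathbf s)$ of the quadratic form $q\mapsto\langle q^2,\mathbf s\rangle$ is positive semidefinite.*

For $0\ne q\in V_d$, let $E_q$ be the annihilator of $qV_d$, which has dimension $N-M$. The face of the moment cone orthogonal to $q^2$ is
$$F_q=\operatorname{cone}\{\mathbf c(\mathbf y)\mid q(\mathbf y)=0\}=\mathcal M_{m,2d}\cap E_q .$$

## 4 Main Results

Throughout this section $m\ge2$, $d\ge3$, and
$$g=(m-1)\binom{d+m-2}{m}-\binom{d+m-2}{m-1}+1.$$
For $m=2$ this is $\binom{d-1}{2}$, the genus of a smooth plane curve of degree $d$. For fixed $m$ and $d\to\infty$, we have $g\sim(m-1)2^{-m}N$.

**Theorem 10** *For $m\geq2$ and $d\geq3$,*
$$\frac{2^g}{N}<\delta(\mathcal P_{m,2d})\le6d\big((m+1)N+1\big)\exp\big(3^{m+1}(2d)^m\big).$$
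*In particular, $\delta(\mathcal P_{m,2d})=2^{\Theta(N)}$ for fixed $m$ and $d\to\infty$.*

The last claim follows from the bounds, because $(2d)^m\le m!\,N$. We prove the two bounds separately.

### 4.1 The lower bound

Let $n=d+m-2$. Choose affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^m$ such that any $m$ of them have exactly one common zero and no $m+1$ have a common zero. We call the zero set of $m$ of them a *vertex*, and the zero set of $m-1$ of them a *line*. Each line contains $d-1$ vertices, each vertex lies on $m$ lines, and distinct lines meet only at vertices. The polynomial
$$q_0=\ell_1\cdots\ell_d$$
vanishes on every line, since it omits only $m-2$ of the $\ell_i$.

We parametrize each line $\lambda$ affinely, and write $p_\lambda$ for the univariate restriction of a polynomial $p$ to $\lambda$.

**Lemma 11** *Any family of polynomials of degree at most $2d$, one on each line, that agree at the vertices is the family of restrictions of some $p\in V_{2d}$.*

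**Proof.** The product of the $\ell_i$ that do not vanish at a given vertex has degree $d-2$ and vanishes at all the other vertices. By subtracting a combination of such products, we may assume that the family vanishes at all vertices.

The product of the $d-1$ functions $\ell_i$ that do not vanish identically on $\lambda$ is zero on every other line. On $\lambda$ it has a simple root at each vertex, so it divides the polynomial given there. Extend the quotient to $\mathbb R^m$ without raising its degree, multiply by this product, and sum over $\lambda$. ∎

**Lemma 12** *The face $F_{q_0}$ spans $E_{q_0}$, and $b(F_{q_0})\ge2^g$.*

**Proof.** A form that vanishes on the $d$ hyperplanes $\ell_i=0$ ($i\le d$) is divisible by $q_0$. This proves the first claim.

Mark all the vertices and one further point on each line. Each line $\lambda$ then has $d$ marked points; let $\omega_\lambda$ be the monic polynomial with these roots. Let $G$ be the bipartite incidence graph of lines and marked points. It is connected, because two lines whose index sets differ in one element share a vertex. Counting nodes and edges shows that $G$ has exactly $g$ edges outside any spanning tree.

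Consider real matrices $Z=(z_{\lambda v})$ supported on the edges of $G$. For $\eta>0$, define a functional $\mathbf s_\eta(Z)$ by
$$\langle p,\mathbf s_\eta(Z)\rangle=\sum_vp(v)+\eta\sum_{\lambda}\sum_{v\in\lambda}z_{\lambda v}\frac{p_\lambda'(v)}{\omega_\lambda'(v)}+\eta^2\sum_\lambda\operatorname{lc}(p_\lambda).$$
Here $v$ runs over marked points, and $\operatorname{lc}$ denotes the coefficient of degree $2d$. The functional depends only on the restrictions $p_\lambda$, so it lies in $E_{q_0}$. We claim that, as $\eta\downarrow 0$,
$$A_\eta=\{Z\mid\mathbf s_\eta(Z)\in F_{q_0}\}\quad\text{converges to}\quad A=\{Z\mid\|\,|Z|\,\|\le1\}.\tag{3}$$

To prove this, write a polynomial of degree at most $d$ on $\lambda$ as $r=\eta^{-1}a\,\omega_\lambda+u$, with $a\in\mathbb R$ and $\deg u<d$. At a marked point $v\in\lambda$ we have
$$r^2(v)=u(v)^2,\qquad \eta\frac{(r^2)'(v)}{\omega_\lambda'(v)}=2a\,u(v)+2\eta\frac{u(v)u'(v)}{\omega'_\lambda(v)},\qquad\eta^2\operatorname{lc}(r^2)=a^2.\tag{4}$$
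Put $\sigma=\|\,|Z|\,\|$.

*Condition (a).* Suppose that $\sigma<1$ and that $Z$ is nonzero on every edge of $G$. Such matrices are dense in $A$. By the Perron–Frobenius theorem there are positive vectors $\alpha,\gamma$ with $|Z|\gamma=\sigma\alpha$ and $|Z|^\top\alpha=\sigma\gamma$. The weights $w_{\lambda v}=|z_{\lambda v}|\alpha_\lambda/(\sigma\gamma_v)$ satisfy
$$\sum_{\lambda\ni v}w_{\lambda v}=1,\qquad\sum_{v\in\lambda}\frac{z_{\lambda v}^2}{w_{\lambda v}}=\sigma^2<1.\tag{5}$$
Distribute each term $p(v)$ among the lines through $v$ according to these weights. This writes $\mathbf s_\eta(Z)$ as a sum of functionals, one for each line. By (4), the functional of $\lambda$ takes on $r^2$ the value
$$a^2+2a\sum_{v\in\lambda}z_{\lambda v}u(v)+\sum_{v\in\lambda}w_{\lambda v}u(v)^2+\eta\,Q_\lambda(u),$$
where $Q_\lambda$ is a quadratic form independent of $\eta$. By (5), this quadratic form in $(a,u)$ is positive definite for $\eta=0$, and hence for small $\eta$. Nonnegative univariate polynomials are sums of squares, so $\mathbf s_\eta(Z)\in\mathcal P_{m,2d}^*$. Thus $Z\in A_\eta$ for all small $\eta$.

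*Condition (b).* Suppose that $\sigma>1$, and choose nonnegative unit vectors $\alpha,\gamma$ with $\alpha^\top|Z|\gamma=\sigma$. On each line $\lambda$ take $a=\alpha_\lambda$ and $u(v)=\pm\gamma_v$, with signs such that $z_{\lambda v}u(v)\le0$. The squares $r^2$ agree at the vertices, so by Lemma 11 they are the restrictions of some $p\in V_{2d}$. By (4), for all small $\eta$,
$$\langle p,\mathbf s_\eta(Z)\rangle=2-2\sigma+O(\eta)<0.\tag{6}$$

Assume that $\mathbf s_\eta(Z)=\sum_k\mathbf c(\mathbf y_k)$ nevertheless belongs to the moment cone. The nonnegative form $\sum_{|I|=d}\prod_{i\in I}\ell_i^2$, where $I\subset\{1,\dots,n\}$, vanishes exactly where at least $m-1$ of the $\ell_i$ vanish. Its zero set is therefore the union of the projective closures of the lines. It is annihilated by $\mathbf s_\eta(Z)$, so every nonzero $\mathbf y_k$ lies in this union. There $p$ is nonnegative, which contradicts (6). This proves (3).

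Lemmas 6 and 7 now give $b(A)\le b(F_{q_0})$. It remains to bound $b(A)$. Note that $A$ is the unit ball of a norm.

Choose $Z_0$ with $\|Z_0\|=1$ that is positive on the edges of a spanning tree and zero elsewhere. By the Perron–Frobenius theorem its largest singular value is simple, with positive unit singular vectors $\alpha,\gamma$. For $Y=(y_{\lambda v})$ supported on the remaining $g$ edges, as $\tau\downarrow0$,
$$\big\|\,|(1-\tau)Z_0+\tau Y|\,\big\|=1+\tau\Big(\sum\alpha_\lambda\gamma_v|y_{\lambda v}|-1\Big)+o(\tau).$$
Hence the sets $\{Y\mid(1-\tau)Z_0+\tau Y\in A\}$ converge to the cross-polytope $\sum\alpha_\lambda\gamma_v|y_{\lambda v}|\le1$. A polynomial that vanishes on its boundary is divisible by the equations of all its $2^g$ facets. By Lemmas 6 and 7, $b(A)\ge2^g$. ∎

We now pass from $q_0$ to an arbitrary polynomial. The next theorem implies the lower bound of Theorem 10.

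**Theorem 13** *If $0\ne q\in V_d$ and $(q^2,\mathbf s)\in C(\mathcal P_{m,2d})$ is $D$-regular, then $N(D-1)\ge2^g$. The complementary pairs $(q^2,\mathbf s)$ with $q\neq0$ and $\mathbf s\ne0$ contain a nonempty open subset of $C(\mathcal P_{m,2d})$.*

**Proof.** Let $\Delta$ be a Jacobian minor, of degree at most $N(D-1)$, that is nonzero at the given pair. Let $\pi_q$ be the orthogonal projection onto $E_q$. It is a rational function of $q$ that is continuous for $q\neq0$. The rational function $q\mapsto\Delta(q^2,\pi_q\mathbf s)$ is not identically zero. So there is a sequence $q_j\to q_0$ such that $\Delta(q_j^2,\cdot)$ does not vanish identically on $E_{q_j}$.

For large $j$, the map $\pi_{q_j}$ restricts to an isomorphism $E_{q_0}\to E_{q_j}$, and these maps tend to the identity on $E_{q_0}$. Let $A_j\subset E_{q_0}$ be the preimage of $F_{q_j}$. Then $A_j$ converges to $F_{q_0}$. Indeed, (b) holds because the moment cone is closed. Condition (a) holds because $q_0$ takes both signs near each of its zeros, so that each of them is a limit of zeros of $q_j$.

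Since $F_{q_0}$ spans $E_{q_0}$, it follows that $F_{q_j}$ spans $E_{q_j}$ for large $j$. Proposition 5 then gives $b(A_j)\le N(D-1)$. The first claim follows from Lemmas 6 and 12.

For the second claim, choose a basis $\mathbf c(\mathbf y_1),\dots,\mathbf c(\mathbf y_{N-M})$ of $E_{q_0}$ in which each $\mathbf y_i$ is a nonsingular zero of $q_0$. This is possible because such zeros are dense among all its zeros. By the implicit function theorem they extend to continuous zeros $\mathbf y_i(q)$ of every $q$ near $q_0$. The map
$$(q,\mathbf w)\mapsto\Big(q^2,\ \sum_iw_i\mathbf c(\mathbf y_i(q))\Big),\qquad\mathbf w>0,$$
is a continuous injection from an open subset of $\mathbb R^M\times\mathbb R^{N-M}$ into $C(\mathcal P_{m,2d})$. Its image is therefore open. ∎

### 4.2 Upper bounds

We obtain relations from algebraic equations for the projection $\Pi$.

**Lemma 14** *Let $\mathcal K\subset\mathbb R^N$ be a proper cone. Suppose that for each $i$ there is a nonzero polynomial $h_i(u,\mathbf a)$ of degree at most $D$ such that $h_i(\Pi_i(\mathbf a),\mathbf a)=0$ for all $\mathbf a\in\mathbb R^N$. Then $\delta(\mathcal K)\le D$.*

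**Proof.** We may assume that $h_i$ is real and squarefree. It has positive degree in $u$, and it is coprime to $\partial_uh_i$ in $\mathbb R(\mathbf a)[u]$. So the two have no common root when $\mathbf a$ lies outside a proper algebraic set.

By Theorem 2, the polynomials $f_i=h_i(s_i,\mathbf s-\mathbf x)$ are relations. In the coordinates $(\mathbf s,\mathbf a)$, where $\mathbf a=\mathbf s-\mathbf x$, their Jacobian with respect to $\mathbf s$ is $\operatorname{diag}(\partial_uh_i)$. It is nonsingular on a dense subset of $C(\mathcal K)$. ∎

To find the $h_i$ we count critical points of the squared distance, as in the theory of the Euclidean distance degree [5]. We use *Bézout's inequality* [9]: a subset of $\mathbb C^k$ defined by any number of polynomials of degree at most $e$ has at most $e^k$ irreducible components.

Fix a coordinate $i$. Let $\Psi\colon\mathbb R^k\to\mathcal K^*$ be a polynomial map of degree at most $e$, and let $U\subset\mathbb C^k$ be Zariski open. Consider the equations
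$$\Psi'(\mathbf z)^\top(\Psi(\mathbf z)-\mathbf a)=0,\qquad u=\Psi_i(\mathbf z).\tag{7}$$
Let $W\subset\mathbb C^{1+N}$ be the constructible set of points $(u,\mathbf a)$ for which (7) has a solution $\mathbf z\in U$. If $\Pi(\mathbf a)=\Psi(\mathbf z)$ for a real $\mathbf z\in U$, then $\mathbf z$ minimizes $\|\Psi(\cdot)-\mathbf a\|^2$, so $(\Pi_i(\mathbf a),\mathbf a)\in W$.

**Lemma 15** *The set $W$ has dimension at most $N$. Let $\kappa$ be the number of points in which it meets a generic line. Then $\kappa\le(2e)^{k+1}$, and some nonzero polynomial of degree $\kappa$ vanishes at all points of $W$ with $\mathbf a$ outside a proper algebraic set.*

**Proof.** Work in the function field of an irreducible component of the solution set of (7). If $a_1,\dots,a_N$ are algebraically dependent, the image of this component has dimension at most $N$.

Otherwise put $\rho=\sum_l(\Psi_l-a_l)^2$. By (7), $d\rho=2\sum_l(a_l-\Psi_l)\,da_l$, so $\rho$ is algebraic over $\mathbb C(\mathbf a)$. Differentiating its minimal polynomial and comparing the coefficients of the independent differentials $da_l$ shows that $\Psi_l\in\mathbb C(\mathbf a,\rho)$. Thus $u$ is algebraic over $\mathbb C(\mathbf a)$, and the image again has dimension at most $N$.

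The $N$-dimensional components of the closure of $W$ form a hypersurface of degree $\kappa$, which may be empty. The other components project into a proper algebraic set of values of $\mathbf a$. This gives the required polynomial.

Finally, restrict $(u,\mathbf a)$ to a generic line with parameter $\tau$. Then (7) is a system of degree at most $2e$ in $(\mathbf z,\tau)$. On each component that meets $U\times\mathbb C$, the parameter $\tau$ takes finitely many values and is therefore constant. Bézout's inequality gives the bound on $\kappa$. ∎

For the moment cone this lemma gives only $2^{O(N\log N)}$. We remove the logarithm by using the symmetry among the summands of a moment vector.

**Proof of the upper bound in Theorem 10.** Put $e=2d$. For $1\le r\le N$, let $k=(m+1)r$ and
$$\Psi(\mathbf y_1,\dots,\mathbf y_r)=\mathbf c(\mathbf y_1)+\dots+\mathbf c(\mathbf y_r).$$
Let $U\subset\mathbb C^k$ be the set on which the summands are linearly independent, and let $\kappa_r$ be the corresponding number in Lemma 15.

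By Carathéodory's theorem, each nonzero point of $\mathcal M_{m,2d}$ is the image of a real point of $U$ for some $r$. Multiply together $u$ and the polynomials of Lemma 15 for all $r$. The product vanishes at $(\Pi_i(\mathbf a),\mathbf a)$ for a dense set of $\mathbf a$, and by continuity for all $\mathbf a$. Lemma 14 gives
$$\delta(\mathcal P_{m,2d})\le1+\sum_{r=1}^N\kappa_r.$$

Permuting the $\mathbf y_l$ and multiplying them by $e$-th roots of unity defines a free action on $U$ of a group of order $e^rr!$. The action preserves $\Psi$. It also preserves the map $\Theta$ that sends $(\mathbf y_1,\dots,\mathbf y_r)$ to the functional $p\mapsto\sum_lp(\mathbf y_l)$ on complex forms of degree $3e$.

We claim that $\Theta$ is an immersion on $U$. Given a point of $U$, choose forms $L_l$ of degree $e$ with $L_l(\mathbf y_l)=1$ and $L_l(\mathbf y_{l'})=0$ for $l'\ne l$. For a form $\varphi$ of degree $e$, the gradient of $L_l^2\varphi$ vanishes at each $\mathbf y_{l'}$ with $l'\neq l$. The forms $\varphi$ that vanish at $\mathbf y_l$ produce, as gradients at $\mathbf y_l$, all covectors that annihilate $\mathbf y_l$. The choice $\varphi=L_l$ produces one that does not, by Euler's identity. This proves the claim. In particular, $\Theta$ has finite fibers on $U$.

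Now restrict (7) to a generic line. Its solutions with $\mathbf z\in U$ form $\kappa_r$ nonempty invariant sets, one for each value of $\tau$ that occurs. Fix $0\le j\le k$, and require in addition that $\Theta(\mathbf z)$ lie in a generic affine subspace of codimension $j$. Since $\Theta$ has finite fibers, each of the sets of dimension $j$ is cut down to a nonempty finite invariant set. It therefore contributes at least $e^rr!$ isolated solutions to a system of degree at most $3e$ in $k+1$ unknowns. Applying Bézout's inequality and summing over $j$, we obtain
$$\kappa_r\le(k+1)\frac{(3e)^{k+1}}{e^rr!}\le3e\big((m+1)N+1\big)\frac{(3^{m+1}e^m)^r}{r!}.$$
Summing over $r$ completes the proof. ∎

**Corollary 16** *For $m\geq 2$ and $d\geq3$ we have $b(\mathcal M_{m,2d})\ge2^g$. For fixed $m$ and $d\to\infty$, $b(\mathcal M_{m,2d})=2^{\Theta(N)}$.*

**Proof.** The lower bound follows from Lemmas 7 and 12. The upper bound follows from (2) and Theorem 10. ∎

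## 5 More cones of exponential degree

Unlike the general cone of positive polynomials, the cones of this section have small semidefinite representations. With auxiliary variables, their complementarity conditions are bilinear. We show that eliminating those variables costs exponential degree.

### 5.1 Sums of squares

Here the reduction leads to the positive semidefinite completion problem for a cycle, whose boundary is described in [3] and studied algebraically in [16]. The rescaling of monomials is of the kind used in Viro's patchworking [17].

**Lemma 17** *Let $m\ge2$, and let $r\ge2$ be an even integer with $2m(r-1)\le e$. Then $b(\Sigma_{m,2e})\ge2^{r^m-2}$.*

**Proof.** We first choose a cycle of exponents. Since $r$ is even and $m\geq 2$, the grid graph on $\{0,2,\dots,2r-2\}^m$ has a Hamiltonian cycle. List its nodes and the midpoints of its edges in cyclic order, omitting the nodes at which it turns. We obtain exponents $\alpha_1,\dots,\alpha_L$ of total degree at most $e$, with $L\ge r^m\ge4$.

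Two integer points at $\ell_\infty$-distance one agree in every coordinate in which they have the same parity. So two listed points at that distance are either a node and the midpoint of an incident edge, or the midpoints of two edges meeting at a turn. Hence
$$\|\alpha_i-\alpha_j\|_\infty=1\iff i-j\equiv\pm1\pmod L.\tag{8}$$
The sums $\alpha_i+\alpha_{i+1}$ are distinct. Otherwise at least three listed points would lie within distance $\frac12$ of one point, and they would form a triangle in (8).

Next we degenerate the cone. It consists of the coefficient vectors $p_\mu=\sum_{\alpha+\beta=\mu}\Gamma_{\alpha\beta}$, where $\Gamma\succeq0$ is indexed by the exponents of degree at most $e$. Let $\nu(\mu)$ be the number of odd coordinates of $\mu$. Multiply $\Gamma_{\alpha\beta}$ by $\eta^{2\|\alpha\|^2+2\|\beta\|^2}$, which preserves semidefiniteness, and divide $p_\mu$ by $\eta^{\|\mu\|^2+\nu(\mu)}$. For $\eta>0$ this shows that $\Sigma_{m,2e}$ is linearly isomorphic to
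$$A_\eta=\{T_\eta\Gamma\mid\Gamma\succeq0\},\qquad(T_\eta\Gamma)_\mu=\sum_{\alpha+\beta=\mu}\eta^{\|\alpha-\beta\|^2-\nu(\mu)}\,\Gamma_{\alpha\beta}.$$
The exponent of $\eta$ is nonnegative, and it is zero exactly when $\|\alpha-\beta\|_\infty\le1$. So $T_\eta$ has a limit $T_0$, which retains only those pairs.

In particular $(T_0\Gamma)_{2\alpha}=\Gamma_{\alpha\alpha}$. Hence there is a constant $C$ with $\|\Gamma\|\le C\|T_\eta\Gamma\|$ for all $\Gamma\succeq0$ and all small $\eta\geq0$. It follows that $A_0$ is closed and that $A_\eta$ converges to $A_0$.

The map $T_0$ is onto: for any $\mu$ of degree at most $2e$, rounding the half-integer coordinates of $\mu/2$ alternately up and down produces a retained pair with sum $\mu$. Thus $A_0$ has nonempty interior.

For $\mathbf z\in\mathbb R^L$, set $p_{2\alpha_i}=1$ and $p_{\alpha_i+\alpha_{i+1}}=2z_i$, and set all other coefficients to zero. If $p=T_0\Gamma$ with $\Gamma\succeq0$, the rows of $\Gamma$ outside the cycle vanish. By (8), therefore, $p\in A_0$ if and only if $\mathbf z$ belongs to
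$$B=\{(\langle\mathbf v_i,\mathbf v_{i+1}\rangle)_{i=1}^L\mid\mathbf v_1,\dots,\mathbf v_L\text{ unit vectors},\ \mathbf v_{L+1}=\mathbf v_1\}.$$
Lemmas 6 and 7 give $b(B)\le b(\Sigma_{m,2e})$.

Let $h\neq0$ vanish on $\partial B$. For positive $\theta_1,\dots,\theta_{L-1}$ with sum less than $\pi$, the point
$$\big(\cos\theta_1,\dots,\cos\theta_{L-1},\cos(\theta_1+\dots+\theta_{L-1})\big)$$
is realized by vectors in a plane. It lies on $\partial B$, because the triangle inequality on the sphere forbids decreasing its last coordinate. By analyticity, $h$ vanishes at this point for all real $\theta$.

For generic $\theta$, the univariate polynomial $h(\cos\theta_1,\dots,\cos\theta_{L-1},\cdot)$ is nonzero, and it has the $2^{L-2}$ distinct roots $\cos(\theta_1\pm\theta_2\pm\dots\pm\theta_{L-1})$. Hence $\deg h\ge2^{L-2}$. ∎

The next theorem concerns the pairs that arise when the sum-of-squares bound for minimizing a polynomial is exact and there are few minimizers.

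**Theorem 18** *Let $m\ge2$, and let $\mathbf s$ be a positive combination of $j\ge1$ vectors $\mathbf c(\mathbf t)$ with $\mathbf t\in\mathbb R^m$. Let $r\ge2$ be even with $2m(r-1)\le d-j$. If $(p,\mathbf s)\in C(\Sigma_{m,2d})$ is $D$-regular, then*
$$N(D-1)\ge2^{r^m-2}.$$
*Moreover, $\delta(\Sigma_{m,2d})\le(M+1)^N$. For fixed $m$ and $d\to\infty$, both $\delta(\Sigma_{m,2d})$ and $b(\Sigma_{m,2d})$ lie between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.*

**Proof.** Choose $j$ distinct hyperplanes that cover the $j$ points, and let $\varphi$ be the product of their equations. Multiplication by $\varphi^2$ maps $\Sigma_{m,2d-2j}$ into the face $F=\Sigma_{m,2d}\cap\mathbf s^\perp$, and so maps $V_{2d-2j}$ into its span. If $\varphi^2f=\sum q_i^2$, then each $q_i$ vanishes on the hyperplanes and is divisible by $\varphi$. Hence the preimage of $F$ is exactly $\Sigma_{m,2d-2j}$. Proposition 5 and Lemmas 7 and 17 prove the first claim.

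The sums of squares that vanish at the origin span the space generated by the monomials of degree $2,\dots,2d$. This space has dimension $N-m-1$. Let $p$ range over the relative interior of that face. Then
$$(p,\mathbf t,w)\mapsto\big(p(\cdot-\mathbf t),\,w\,\mathbf c(\mathbf t)\big),\qquad w>0,$$
is a continuous injection from an open subset of $\mathbb R^N$ into $C(\Sigma_{m,2d})$. Its image is an open set of pairs with $j=1$. The largest admissible $r$ satisfies $r^m=\Omega(N)$, so $\delta(\Sigma_{m,2d})\ge2^{\Omega(N)}$.

For the upper bound, let $\mathbf s_\varepsilon(\mathbf a)$ minimize $\frac12\|\mathbf s-\mathbf a\|^2-\varepsilon\log\det H(\mathbf s)$ over $H(\mathbf s)\succ0$. It tends to $\Pi(\mathbf a)$ as $\varepsilon\downarrow0$, and it satisfies
$$\mathbf a=\mathbf s-\varepsilon\,\frac{\nabla\det H(\mathbf s)}{\det H(\mathbf s)}.$$
Thus the graph of its $i$-th coordinate lies in the image of a rational map $\mathbf s\mapsto(s_i,\mathbf a)$ whose numerators and common denominator have degree at most $M+1$. The closure of the image is a hypersurface. Pulling back a generic line and applying Bézout's inequality shows that its degree is at most $(M+1)^N$. Normalize its equation, pass to a limit along a sequence $\varepsilon\downarrow0$, and apply Lemma 14.

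The bounds on $b(\Sigma_{m,2d})$ follow from Lemma 17 and (2). ∎

### 5.2 Cubic splines

Fix arbitrary knots $\xi_0<\dots<\xi_n$. The $C^2$ cubic splines on $[\xi_0,\xi_n]$ form a space of dimension $N=n+3$. Let $\mathcal S_n$ be the proper cone of the nonnegative ones. In this subsection $\mathbf c(t)$ denotes evaluation of a spline at $t$, so that $\mathcal S_n^*=\operatorname{cone}\{\mathbf c(t)\mid\xi_0\le t\le\xi_n\}$.

**Lemma 19** *For every $j\ge1$ and every choice of knots, $b(\mathcal S_{2j}^*)\ge2^{j-1}$.*

**Proof.** Put $t_i=\xi_{2i}$ for $0\le i\le j$. The $N-1$ conditions $p(t_i)=p'(t_i)=0$ have a nonzero solution $p$.

On $[t_i,t_{i+1}]$, integration by parts shows that $p''$ is orthogonal to all affine functions. So it either vanishes there or changes sign at least twice. It is continuous with two linear pieces, so in the second case its values at the three knots are nonzero and alternate in sign. Adjacent intervals share a knot, so the second case occurs on all the intervals.

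In particular $p''(t_0)\ne0$ for every nonzero solution, and $p$ is unique up to a scalar. Normalize it so that $p''$ is positive at the even knots and negative at the odd ones. Between consecutive $t_i$, the spline $p$ is strictly convex, then concave, then strictly convex. It is therefore positive there.

The functionals $\mathbf c(t_i),\mathbf c'(t_i)$ form a basis of $p^\perp$. If points $u_i\in[\xi_0,\xi_{2j}]$ are close to the $t_i$, there is consequently a spline close to $p$ with double zeros at the $u_i$. It is convex near each $t_i$ and positive elsewhere, so it is nonnegative. Hence
$$\sum_iw_i\mathbf c(u_i)\in\partial\mathcal S^*_{2j}\qquad\text{for all }\mathbf w>0.\tag{9}$$

Let $\mathbf c_i^-$ and $\mathbf c_i^+$ be the cubic curves that agree with $\mathbf c$ immediately to the left and to the right of $t_i$. For each of the $2^{j-1}$ sign vectors $\sigma$ with $\sigma_0=+$ and $\sigma_j=-$, define the polynomial map
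$$\Phi_\sigma(\mathbf w,\mathbf u)=\sum_{i=0}^jw_i\,\mathbf c_i^{\sigma_i}(u_i).$$
Let $h\ne0$ vanish on $\partial\mathcal S_{2j}^*$. By (9), $h\circ\Phi_\sigma$ vanishes on an open set, and hence identically.

At the point $w_i=1$, $u_i=t_i$, all the maps $\Phi_\sigma$ have the same value $\mathbf s_0\in p^\perp$, and their differentials are isomorphisms onto $p^\perp$. Each therefore parametrizes locally the graph of an analytic function $\phi_\sigma$ over $p^\perp$, where the height is $\langle p,\cdot\rangle$. The gradient of $\phi_\sigma$ vanishes at $\mathbf s_0$.

These germs are distinct. Suppose that $\sigma_i\ne\sigma_i'$, and move only $u_i=t_i+\tau$. The values of $\Phi_\sigma$ and $\Phi_{\sigma'}$ differ by $\pm\tau^3J_i/6$, where the functional $J_i$ is the jump of the third derivative at $t_i$. If $\phi_\sigma=\phi_{\sigma'}$, the vanishing gradient forces the two heights to differ by $o(\tau^3)$, so $\langle p,J_i\rangle=0$. This is false, since $p''$ has positive slope to the left of $t_i$ and negative slope to the right.

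A generic vertical line near $\mathbf s_0$ thus contains $2^{j-1}$ distinct zeros of $h$, and $h$ does not vanish identically on it. Hence $\deg h\ge2^{j-1}$. ∎

**Theorem 20** *If $(p,\mathbf s)\in C(\mathcal S_n)$ is $D$-regular and $p$ vanishes identically on $2j\geq2$ consecutive knot intervals, then $N(D-1)\ge2^{j-1}$. For $n\ge3$ and every choice of knots,*
$$\frac{2^{\lfloor(n-3)/2\rfloor}}{n+3}<\delta(\mathcal S_n)\le12^{8n+1}.$$

**Proof.** Let $[\xi_a,\xi_b]$ be the union of the intervals. Restriction to it maps the spline space onto the smaller spline space. Let $T$ be the adjoint of this map. It is injective, and its image lies in the span of $F=\mathcal S_n^*\cap p^\perp$.

Every functional in the image annihilates $(\xi_a-t)_+^3+(t-\xi_b)_+^3$. So if such a functional is a positive combination of evaluations, they are all at points of $[\xi_a,\xi_b]$. Hence $T^{-1}F=\mathcal S_{2j}^*$, and Proposition 5 and Lemmas 7 and 19 give the first claim.

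For $p=(t-\xi_{n-1})_+^3$, the face $F$ has dimension $N-1$. The pairs $(wp,\mathbf s)$, with $w>0$ and $\mathbf s$ in the relative interior of $F$, therefore form an open subset of $C(\mathcal S_n)$. Taking $j=\lfloor(n-1)/2\rfloor$ gives the lower bound on $\delta(\mathcal S_n)$.

For a knot interval $[\xi,\xi']$, the expression
$$(u^2+v^2)^3\,\mathbf c\Big(\frac{u^2\xi+v^2\xi'}{u^2+v^2}\Big)$$
is a polynomial of degree six in $(u,v)$. Its values are the nonnegative multiples of the evaluations on that interval, which span a space of dimension four. By Carathéodory's theorem, a sum of four such expressions per interval maps $\mathbb R^{8n}$ onto $\mathcal S_n^*$. Apply Lemma 15 with $U=\mathbb C^{8n}$. By continuity, the resulting polynomial vanishes on the whole graph of $\Pi_i$, and Lemma 14 gives the upper bound. ∎

## 6 Conclusion

We asked whether the shortage of bilinear complementarity relations can be repaired by allowing a moderately higher degree. For cubic splines, and for positive polynomials and sums of squares in a fixed number $m\ge2$ of variables, it cannot. Below an exponential threshold, the system (1) is singular on an open set of pairs with $\mathbf x\neq0$ and $\mathbf s\neq0$, whichever relations are chosen. For the first two families the threshold is determined up to the constant in the exponent.

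Two questions remain open. The first is whether the factor $\log N$ in the upper bound for sums of squares is necessary. The second is whether relations of exponential degree for these cones can nevertheless be evaluated by small arithmetic circuits, which our bounds do not exclude.

## References

[1] F. Alizadeh, J. Eckstein, N. Noyan, and G. Rudolf, *Arrival rate approximation by nonnegative cubic splines*, Operations Research **56** (2008), 140–156.

[2] L. Baldi, G. Blekherman, and R. Sinn, *Nonnegative polynomials and moment problems on algebraic curves*, arXiv:2407.06017.

[3] W. Barrett, C. R. Johnson, and P. Tarazaga, *The real positive definite completion problem for a simple cycle*, Linear Algebra and its Applications **192** (1993), 3–31.

[4] G. Blekherman, J. Hauenstein, J. C. Ottem, K. Ranestad, and B. Sturmfels, *Algebraic boundaries of Hilbert's SOS cones*, Compositio Mathematica **148** (2012), 1717–1735.

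[5] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, *The Euclidean distance degree of an algebraic variety*, Foundations of Computational Mathematics **16** (2016), 99–149.

[6] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[7] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, arXiv:1705.06996.

[8] M. S. Gowda and J. Tao, *On the bilinearity rank of a proper cone and Lyapunov-like transformations*, Mathematical Programming **147** (2014), 155–170.

[9] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science **24** (1983), 239–277.

[10] J. Nie, *Discriminants and nonnegative polynomials*, Journal of Symbolic Computation **47** (2012), 167–191.

[11] N. Noyan, D. Papp, G. Rudolf, and F. Alizadeh, *Bilinearity rank of the cone of positive polynomials and related cones*, manuscript, 2009. Published as G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh, *Bilinear optimality constraints for the cone of positive polynomials*, Mathematical Programming **129** (2011), 5–31.

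[12] M. Orlitzky, *Tight bounds on Lyapunov rank*, Optimization Letters **16** (2022), 723–728.

[13] D. Papp and S. Yıldız, *Sum-of-squares optimization without semidefinite programming*, SIAM Journal on Optimization **29** (2019), 822–851.

[14] B. Reznick, *Sums of even powers of real linear forms*, Memoirs of the American Mathematical Society **96** (1992), no. 463.

[15] K. Saito, *Theory of logarithmic differential forms and logarithmic vector fields*, Journal of the Faculty of Science, University of Tokyo, Section IA **27** (1980), 265–291.

[16] B. Sturmfels and C. Uhler, *Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry*, Annals of the Institute of Statistical Mathematics **62** (2010), 603–638.

[17] O. Viro, *Patchworking real algebraic varieties*, arXiv:math/0611382.
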